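# Universal Hypothesis Testing with Unbiased Stein Statistics: Exact Error Exponents for Goodness of Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the type-II error exponent of the unbiased Kernel Stein Discrepancy (KSD) test with the standard inverse multiquadric kernel. For every model $P$ with a Lipschitz, dissipative score and every alternative $Q$ with $0<D(P\|Q)<\infty$, the exponent is $\inf_R\{D(R\|Q)+\Lambda\,d_S(P,R)\}$. Here $d_S$ is the KSD, and $\Lambda$ measures how unlikely it is that a few outliers cancel the statistic. The test attains the optimal exponent $D(P\|Q)$ exactly when the square root of the negative part of the Stein kernel has all exponential moments under $Q$. Its exponent is zero exactly when there are none. The universal optimality known for the biased statistic therefore does not extend to the unbiased one. For Gaussian models and symmetric alternatives we find $\Lambda$ in closed form. For heavy tails we obtain sharp subexponential asymptotics: against a Cauchy alternative, the error has order $n^{-2}$. The proofs combine Sanov's theorem with a stability estimate of the kind used in statistical mechanics.

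## 1 Introduction

A goodness-of-fit test decides whether independent observations $x^n=(x_1,\dots,x_n)$, drawn from an unknown $Q$, follow a model $P$. At a fixed level, its type-II error cannot decay with an exponent larger than the Kullback–Leibler divergence $D(P\|Q)$. Following Hoeffding [11], a test is called universally optimal if it attains this exponent for every $Q$.

KSD tests need only the score function of $P$, and they come in two forms. Chwialkowski et al. [3] average a Stein kernel $h(x_i,x_j)$ over all pairs of observations. Liu et al. [15] omit the terms with $i=j$, which removes the bias. A standard base kernel for both is the inverse multiquadric (IMQ) kernel $(c^2+|x-y|^2)^\eta$ with $-1<\eta<0$, usually with $\eta=-1/2$ [7].

Zhu, Chen, Yang and Chen [20, Theorem 5] proved that the biased test is universally optimal, using the convergence results of [7] for dissipative models. They extended this to the unbiased test when $h$ is bounded [20, Corollary 3]. For an IMQ kernel, boundedness of $h$ forces a bounded score. It thus excludes every dissipative model, including the Gaussian. We ask: *how much of the optimality remains without boundedness?*

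**Contributions.** For $\eta=-1/2$ we give the exact exponent against every alternative with $0<D(P\|Q)<\infty$. We deduce necessary and sufficient conditions for optimality and for exponential consistency. The loss comes from a bounded number of distant observations whose scores point in opposing directions. For Gaussian models and symmetric alternatives, we solve the resulting extremal problem for every $\eta\in(-1,0)$ and every dimension.

The table shows the outcome for $P=\mathcal N(0,I)$, $\eta=-1/2$ and symmetric $Q$. There $\Delta$ is the KSD between $P$ and $Q$. The biased test has exponent $D(P\Vert Q)$ in every row.

| Tail of $Q$ at radius $r$ | Type-II error of the unbiased test |
|---|---|
| lighter than $e^{-t\sqrt r}$ for every $t$ | exponent $D(P\Vert Q)$ |
| $e^{-\lambda\sqrt r}$ | exponent $\inf_R\{D(R\Vert Q)+2\lambda\,d_S(P,R)\}$, strictly between $0$ and $D(P\Vert Q)$ |
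| $e^{-\ell r^\theta}$, $\theta<1/2$ | $\exp(-(2\ell+o(1))(n\Delta)^{2\theta})$ |
| density $\sim q_0r^{-d-\nu}$, $\nu>1/2$ | asymptotic to an explicit multiple of $n^{2-4\nu}$ |
| density $\sim q_0r^{-d-\nu}$, $\nu<1/2$ | bounded away from zero |

**Paper Outline.** Section 2 states the problem and Section 3 discusses earlier work. Section 4 derives the exponent, Section 5 treats heavy tails, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 Problem

Let $P$ have a positive, continuously differentiable density $p$ on $\mathbb R^d$. We assume throughout that the score $s=\nabla\log p$ is Lipschitz and *dissipative*, meaning that $\limsup_{|x|\to\infty}s(x)\cdot x/|x|^2<0$. This covers the distantly dissipative models of [7].

The letters $C$ and $b$ denote positive constants that may change from line to line and never depend on the sample or its size. Write $\langle x\rangle=1+|x|$. The assumptions give $p(x)\le Ce^{-b|x|^2}$ and $|s(x)|\le C\langle x\rangle$. They also give $|s(x)|\ge b\langle x\rangle$ once $\langle x\rangle$ exceeds some $r_0$.

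Fix $c>0$ and $\eta\in(-1,0)$, and put
$$\Phi(z)=(c^2+|z|^2)^\eta,\qquad \tau=1+\eta,\qquad a(x)=\langle x\rangle^\tau .$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Phi(x-y)$, and let $\xi(x)=s(x)\Phi(x-\cdot)+\nabla\Phi(x-\cdot)\in\mathcal H^d$. The Stein kernel is the inner product of $\xi(x)$ and $\xi(y)$:
$$h(x,y)=s(x)\cdot s(y)\,\Phi(x-y)+(s(y)-s(x))\cdot\nabla\Phi(x-y)-\operatorname{tr}\nabla^2\Phi(x-y).\tag{1}$$
Since $\|\xi(x)\|\le C\langle x\rangle$, the KSD $d_S(P,R)=\|\int\xi\,dR\|$ is defined for every $R$ with a finite first moment. Moreover $d_S(P,P)=0$ [7, Proposition 1].

For a set $I$ of indices, let $S(I)=\sum_{i\ne j\in I}h(x_i,x_j)$, summed over ordered pairs. We write $S$ or $S(x^n)$ when $I$ is the whole sample. The unbiased test accepts $H_0:Q=P$ when
$$\frac{S(x^n)}{n(n-1)}\le\gamma_n .$$
We allow any deterministic thresholds $\gamma_n\to0$ whose type-I error has upper limit at most $\alpha<1$. Examples are the exact null quantiles and the order $n^{-1/2}$ thresholds of [20]. Let $\beta_n$ be the probability of acceptance under $Q$, and define the type-II error exponent
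$$\mathcal E(Q)=\liminf_{n\to\infty}-\frac1n\log\beta_n .$$
We always assume $0<D(P\|Q)<\infty$. The test is *exponentially consistent* against $Q$ if $\mathcal E(Q)>0$.

**Lemma 1** (Chernoff–Stein lemma [4]). *Every test of asymptotic level $\alpha<1$ has type-II error exponent at most $D(P\|Q)$.*

**Problem Statement.** *Compute $\mathcal E(Q)$, and identify the alternatives for which (1) $\mathcal E(Q)=D(P\|Q)$, and (2) $\mathcal E(Q)>0$.*

## 3 Related Work

The closest results are in [20] and its journal version [21]. Later refinements of universal testing include [8, 10], which concern finite alphabets. Recent power analyses of KSD tests [9, 12] study separation rates for shrinking alternatives. Barp et al. [2] show that bounded functions in the Stein space suffice to separate $P$ from other measures, and we use their idea in Lemma 2. To our knowledge, no published work determines the exponent of the unbiased IMQ test.

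Large deviation principles for U-statistics are available when the kernel has all exponential moments [5]. Liu and Wu [16] treat mean-field energies with this condition on the negative part only. Our criterion involves the *square root* of the negative part, and it is also necessary. For example, it covers a Gaussian model against a Laplace alternative, where the condition of [16] fails. Bakhshizadeh [1] studies deviations of heavy-tailed U-statistics at subexponential speed.

Several ideas in our proofs are classical. The role of large summands goes back to Nagaev [17], and Léonard and Najim [13] extend Sanov's theorem by a term that charges for escaping mass. Splitting an interaction into positive definite and nonnegative parts comes from the stability theory of particle systems [6, 18]. Cutting a configuration at a sparsely occupied scale comes from concentration-compactness [14].

## 4 Exact Error Exponent of the Unbiased Test

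We first recall two tools. On a Polish space, Sanov's theorem [4] bounds the probability that the empirical measure of $x^n$ lies in a weakly closed set $\Gamma$ by $\exp(-n\inf_{R\in\Gamma}D(R\|Q)+o(n))$. The sublevel sets of $D(\cdot\|Q)$ are weakly compact. Next, a U-statistic with an integrable kernel converges in probability to its mean. If the kernel is bounded, fixed deviations are exponentially unlikely [19].

We write $R_B$ for $R$ conditioned on $B$, and $t^-=\max(-t,0)$.

### 4.1 General Alternatives

For $0\le\mu<\infty$, define
$$\Psi(\mu)=\inf_R\big\{D(R\|Q)+\mu\,d_S(P,R)\big\},$$
where $R$ ranges over distributions with a finite first moment. Put $\Psi(\infty)=D(P\|Q)$. The tails of $Q$ enter through
$$\Lambda_m=\liminf_{u\to\infty}-\frac1u\log Q^m\big(S(x^m)\le-u^2\big),\qquad \Lambda=\inf_{m\ge2}\Lambda_m,$$
and through $\lambda=\sup\{t\ge0:\mathbf E_Q\,e^{t|x|^\tau}<\infty\}$.

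**Theorem 1.** *If $\eta=-1/2$, then for every $Q$ with $0<D(P\|Q)<\infty$,*
$$\mathcal E(Q)=\Psi(\Lambda).$$
*The same formula holds for every other $\eta\in(-1,0)$, provided that $\lambda>0$.*

The proof rests on three lemmas.

**Lemma 2.** *The function $\Psi$ is nondecreasing and continuous on $[0,\infty]$, and it vanishes exactly at $0$. Its defining infimum may be restricted to compactly supported $R$. If $\lambda<\infty$, then $\Psi(\mu)<D(P\|Q)$ for every finite $\mu$.*

The next lemma is the main step, and it is deterministic. It shows that, up to a small error, boundedly many points account for all the cancellation in an accepted sample. Put
$$Z=\max_{i\ne j}h(x_i,x_j)^-\ \text{ if }\eta=-\tfrac12,\qquad Z=\max_i a(x_i)^2\ \text{ otherwise.}$$

**Lemma 3.**

1. *Every sample satisfies $S\ge-C(Z+n^2)$ and $Z\le C\max_ia(x_i)^2$.*
2. *For every $L\ge1$ there is $C_L$ such that the following holds for each integer $J\ge1$ and all large $n$. Put $\epsilon=C_L/J$, and suppose that $S\le n^2$ and $Z\le Ln^2$. Then there are an integer $k\in[J,2J)$ and an index set $F$, disjoint from $I=\{i:\langle x_i\rangle<2^k\}$, such that*
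$$|I|\ge(1-\epsilon)n,\qquad |F|\le C_L4^J,\qquad a(x_i)\ge4^{-J}n\ \text{ for }i\in F,$$
$$S\ge S(I)+S(F)-\epsilon n^2.\tag{2}$$

Lemmas 2 and 3 are proved in Appendices A and B. The last lemma shows that such cancellation does produce errors.

**Lemma 4.** *Fix $m\ge2$ and finite $\mu,L$. Suppose that for arbitrarily large $u$,*
$$Q^m\big(S(x^m)\le-u^2,\ \max_ia(x_i)\le Lu\big)\ge e^{-\mu u}.$$
*Then $\mathcal E(Q)\le\Psi(\mu)$. If $\eta=-1/2$, one may also take $L=\infty$.*

*Proof.* Let $R$ have compact support and $D(R\|Q)<\infty$. Choose $w>w'>d_S(P,R)$ and set $n=\lfloor u/w\rfloor$. Let $G$ be the event that the last $n-m$ observations lie in the support of $R$ and have $S\le w'^2n^2$. Then $R^{n-m}(G)\to1$. Data processing gives
$$(n-m)D(R\|Q)\ge-R^{n-m}(G)\log Q^{n-m}(G)-\log2,$$
so $Q^{n-m}(G)\ge e^{-nD(R\|Q)-o(n)}$.

Suppose that $G$ occurs and that the first $m$ observations satisfy the event in the statement. For $y$ in the support of $R$, (1) gives $|h(x,y)|\le C_R(1+\langle x\rangle^{2\tau-1})$. At the first $m$ observations this bound is $O(1)$ if $\eta=-1/2$, and $O(1+n^{2-1/\tau})=o(n)$ otherwise. The terms joining the two groups therefore total $o(n^2)$.

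Hence $S\le-(w^2-w'^2-o(1))n^2$, and the test accepts. This proves $\mathcal E(Q)\le D(R\|Q)+\mu w$. Now minimize over $w$ and $R$. ∎

*Proof of Theorem 1.* We first show $\mathcal E(Q)\le\Psi(\Lambda)$. For $\Lambda=\infty$ this is Lemma 1. Otherwise take $\mu>\Lambda$ and choose $m$ with $\Lambda_m<\mu$. If $\eta=-1/2$, Lemma 4 applies with $L=\infty$. In the other case $\lambda>0$, so $Q(a>Lu)=o(e^{-\mu u})$ for a large finite $L$, and Lemma 4 again applies. Let $\mu\downarrow\Lambda$.

For the reverse inequality we may assume $\Lambda>0$. Fix $0<\mu<\Lambda$. For each $m$ there is $C_m$ such that
$$Q^m\big(S(x^m)^-\ge u^2\big)\le C_me^{-\mu u}\qquad(u\ge0).\tag{3}$$
Choose $L$ so large that $Q^n(Z>Ln^2)\le e^{-nD(P\|Q)}$ for large $n$. This is possible by a union bound, using (3) with $m=2$ if $\eta=-1/2$ and using $\lambda>0$ otherwise. Then take $J$ so large that $\epsilon=C_L/J<1/2$.

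Consider an accepted sample with $Z\le Ln^2$. Take $k,I,F$ from Lemma 3, and let $B=\{\langle x\rangle<2^k\}$. Let $w$ be the largest multiple of $\epsilon$ with $w^2n^2\le S(F)^-$. By Lemma 3(1) applied to $F$, it takes boundedly many values. The kernel $h$ is bounded on $B\times B$, so for large $n$, (2) gives
$$\Big\|\sum_{i\in I}\xi(x_i)\Big\|^2=S(I)+O(n)\le\big((w+\epsilon)^2+2\epsilon\big)n^2 .$$
The empirical measure of the observations outside $F$ therefore belongs to
$$\Gamma=\Big\{R:\ R(B)\ge1-\epsilon,\ \Big\|\int_B\xi\,dR\Big\|\le w+3\sqrt\epsilon\Big\}.$$

Give $\mathbb R^d$ the topology of the disjoint union of $B$ and its complement. This topology is Polish, has the usual Borel sets, and makes $\Gamma$ weakly closed. For fixed $(k,F,w)$, the observations inside and outside $F$ are independent. By (3) and Sanov's theorem, the corresponding event has exponent at least $\mu w+\inf_\Gamma D(R\|Q)$.

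Let $H_2$ be the binary entropy. Every $R\in\Gamma$ satisfies
$$D(R\|Q)\ge R(B)D(R_B\|Q)-H_2(\epsilon),\qquad w\ge R(B)\,d_S(P,R_B)-3\sqrt\epsilon .$$
There are only polynomially many triples $(k,F,w)$, so
$$\mathcal E(Q)\ge(1-\epsilon)\Psi(\mu)-H_2(\epsilon)-3\mu\sqrt\epsilon .$$
Let $J\to\infty$ and then $\mu\uparrow\Lambda$. ∎

Although $\Lambda$ involves groups of every size, pairs alone decide which regime occurs.

**Corollary 1.** *Let $\eta=-1/2$, and let $X,Y$ be independent with law $Q$.*

1. *$\mathcal E(Q)=D(P\|Q)$ if and only if $\mathbf E\exp\big(t\sqrt{h(X,Y)^-}\big)<\infty$ for every $t>0$.*
2. *$\mathcal E(Q)>0$ if and only if this expectation is finite for some $t>0$.*

*For every $\eta\in(-1,0)$, the condition $\lambda=\infty$ implies $\mathcal E(Q)=D(P\|Q)$.*

*Proof.* By Lemma 3(1), $S(x^m)\le-u^2$ implies $Z\ge u^2/C-m^2$, with $C$ independent of $m$. Union bounds now give $\Lambda\ge b\lambda$ for every $\eta$, and $b\Lambda_2\le\Lambda\le\Lambda_2$ for $\eta=-1/2$. In particular, $\Lambda<\infty$ implies $\lambda<\infty$. Finally, $\Lambda_2$ is the supremum of those $t$ for which $\mathbf E\exp(t\sqrt{2h(X,Y)^-})$ is finite. Apply Theorem 1 and Lemma 2. ∎

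### 4.2 Gaussian Models

We now assume in addition that
$$s(x)=-x+o(|x|)\qquad\text{as }|x|\to\infty.\tag{4}$$
This holds for Gaussians with identity covariance and for their finite mixtures. Call $Q$ *symmetric* if it is invariant under $x\mapsto2x_0-x$ for some $x_0$.

**Theorem 2.** *Assume (4), and let $Q$ be symmetric. For every $\eta\in(-1,0)$, every dimension and every $\lambda\in[0,\infty]$,*
$$\mathcal E(Q)=\Psi\big(2^{1/2-\eta}\lambda\big).$$
*The exponent is $0$ if $\lambda=0$, equals $D(P\|Q)$ if $\lambda=\infty$, and lies strictly between these values otherwise.*

To see the constant, take $\eta=-1/2$. Two opposite observations at radius $r$ contribute about $-r$ to $S$, at probability cost $e^{-2\lambda\sqrt r}$. If the other observations resemble a sample from $R$, cancellation occurs at $\sqrt r=n\,d_S(P,R)$. Appendix C proves that no other configuration is cheaper.

### 4.3 Remarks

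**Threshold Choice.** Under $P$, the statistic tends to zero in probability. Every deterministic threshold of asymptotic level $\alpha$ therefore has $\liminf\gamma_n\ge0$. Lemma 4 uses only this property, so no such threshold avoids the loss.

**Bootstrap Calibration.** Let $\eta=-1/2$ and $\Lambda_2=0$. Suppose that the test is calibrated by multiplying $h(x_i,x_j)$ by $\sigma_i\sigma_j$, with independent uniform signs $\sigma_i$. If $x_3,\dots,x_n$ lie in a ball $B$, the terms other than $h(x_1,x_2)$ have total absolute value at most $C_Bn^2$. Along a subsequence, $h(x_1,x_2)<-C_Bn^2$ has probability $e^{-o(n)}$. Every replicate with $\sigma_1\ne\sigma_2$ then exceeds the statistic, so the bootstrap p-value is at least $1/2$. For $\alpha<1/2$, the exponent is at most $-\log Q(B)$ for every $B$, and hence is zero.

**One-Sided Tails.** A heavy tail alone need not cause a loss. Let $d=1$ and $\eta=-1/2$. Scores at large positive points share a sign, so (7) and (9) below give $h(x,y)^-\le C(1+x^-+y^-)$. By Corollary 1, the test is optimal whenever $Q$ has an exponentially decaying left tail, whatever its right tail.

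## 5 Heavy-Tailed Alternatives

When the exponent is zero, Lemma 3 can still identify the decay of $\beta_n$. Let $\Delta^2=\mathbf E\,h(X,Y)$ for independent $X,Y\sim Q$. This equals $d_S^2(P,Q)$ when $Q$ has a finite first moment. In parts 1 and 2 below, $h(X,Y)$ is integrable and $\Delta>0$.

**Theorem 3.** *Assume (4), and let $\eta=-1/2$.*

1. *If $Q$ is symmetric and $-\log Q(|x|>r)\sim\ell r^\theta$, with $\ell>0$ and $0<\theta<1/2$, then*
$$-\log\beta_n\sim2\ell\,(n\Delta)^{2\theta}.$$
2. *If $Q$ has a density $q(x)\sim q_0|x|^{-d-\nu}$ as $|x|\to\infty$, with $q_0>0$ and $\nu>1/2$, then*
$$\beta_n\sim2^{2\nu-1}A\,\Delta^{-4\nu}\,n^{2-4\nu},\qquad A=q_0^2\iint_{x\cdot y\le-|x-y|}\frac{dx\,dy}{(|x||y|)^{d+\nu}}.$$
3. *If instead $0<\nu<1/2$ in part 2, then $\liminf_n\beta_n>0$.*

The proof is in Appendix D.

**Gaussian vs. Cauchy.** Let $P=\mathcal N(0,1)$, and let $Q$ be standard Cauchy. The region defining $A$ is $\{xy<0,\ 1/|x|+1/|y|\le1\}$, up to a null set. Thus $A=\pi^{-2}$ and
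$$\beta_n\sim\frac{2}{\pi^2\Delta^4n^2}.$$
With the same kernel, the biased test has error $e^{-nD(P\|Q)+o(n)}$.

## 6 Concluding Remarks

The boundedness assumption in [20, Corollary 3] cannot be dropped, even for a Gaussian model. For the standard IMQ kernel, Corollary 1 gives the exact condition that replaces it, and Theorem 1 gives the exponent when that condition fails. Keeping the diagonal terms makes the statistic a squared norm, and this is what protects the biased test from opposing outliers.

We have not determined the exponent for $\eta\ne-1/2$ when $\lambda=0$, outside the setting of Theorem 2. The boundary case $\nu=1/2$ and the exact exponent under bootstrap calibration also remain open.

## References

[1] M. Bakhshizadeh. Exponential tail bounds and large deviation principle for heavy-tailed U-statistics. arXiv:2301.11563, 2023.

[2] A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *JMLR*, 25, 2024.

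[3] K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

[4] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[5] P. Eichelsbacher and U. Schmock. Large deviations of U-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 38, 2002.

[6] M. E. Fisher and D. Ruelle. The stability of many-particle systems. *J. Math. Phys.*, 7, 1966.

[7] J. Gorham and L. Mackey. Measuring sample quality with kernels. *ICML*, 2017.

[8] A. Grootveld, B. Chen, and V. Gandikota. Asymptotically optimal tests for one- and two-sample problems. arXiv:2601.11727, 2026.

[9] O. Hagrass, B. Sriperumbudur, and K. Balasubramanian. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278, 2024.

[10] K. V. Harsha, J. Ravi, and T. Koch. On the second-order asymptotics of the Hoeffding test and other divergence tests. arXiv:2403.03537, 2024.

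[11] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*, 36, 1965.

[12] F. Kalinke, Z. Szabó, and B. K. Sriperumbudur. Nyström kernel Stein discrepancy tests. arXiv:2605.25173, 2026.

[13] C. Léonard and J. Najim. An extension of Sanov's theorem: application to the Gibbs conditioning principle. *Bernoulli*, 8, 2002.

[14] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1, 1984.

[15] Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

[16] W. Liu and L. Wu. Large deviations for empirical measures of mean-field Gibbs measures. *Stochastic Process. Appl.*, 130, 2020.

[17] A. V. Nagaev. Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.*, 14, 1969.

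[18] D. Ruelle. Superstable interactions in classical statistical mechanics. *Comm. Math. Phys.*, 18, 1970.

[19] R. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[20] S. Zhu, B. Chen, P. Yang, and Z. Chen. Universal hypothesis testing with kernels: asymptotically optimal tests for goodness of fit. *AISTATS*, 2019. arXiv:1802.07581.

[21] S. Zhu, B. Chen, Z. Chen, and P. Yang. Asymptotically optimal one- and two-sample testing with kernels. *IEEE Trans. Inform. Theory*, 67, 2021.

# Supplementary Material

We will use the following representation of $\Phi$ as a mixture of Gaussian kernels:
$$\Phi(z)=\frac1{\Gamma(1-\tau)}\int_0^\infty t^{-\tau}e^{-t(c^2+|z|^2)}\,dt.\tag{5}$$

## A Proof of Lemma 2

If $D(R\|Q)<\infty$, conditioning $R$ on growing balls changes $D(R\|Q)$ and $d_S(P,R)$ by $o(1)$. Compactly supported $R$ therefore suffice. Taking $R=Q_B$ for large balls $B$ gives $\Psi(0)=0$, and taking $R=P$ gives $\Psi\le D(P\|Q)$.

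As an infimum of nondecreasing affine functions, $\Psi$ is nondecreasing, concave and upper semicontinuous. Hence it is continuous on $[0,\infty)$. Positivity for $\mu>0$ and continuity at $\infty$ both follow from the implication
$$d_S(P,R_j)\to0\quad\Longrightarrow\quad\liminf_jD(R_j\|Q)\ge D(P\|Q).\tag{6}$$

To prove (6), pass to a subsequence on which the divergences converge to their lower limit, which we may assume finite. Along a further subsequence, $R_j\to R$ weakly. By lower semicontinuity, it suffices to show $R=P$.

By (5), the spectral density of $\Phi$ is bounded below by a positive constant on each compact set. Thus $\mathcal H$ contains every real Schwartz function $f$ whose Fourier transform has compact support. For such $f$, the function $sf+\nabla f$ is bounded and continuous, and
$$\Big|\int(sf+\nabla f)\,dR_j\Big|\le\|f\|_{\mathcal H}\,d_S(P,R_j).$$
Therefore $\int(sf+\nabla f)\,dR=0$. This identity extends to all Schwartz functions by density, and to $C_c^1$ by mollification. Taking $f=\varphi/p$ gives $\int\nabla\varphi\;p^{-1}dR=0$ for all $\varphi\in C_c^\infty$. So $p^{-1}R$ is a multiple of Lebesgue measure, and $R=P$.

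Now suppose $\lambda<\infty$. For each $t>\lambda$, the shells $T_v=\{v\le a(x)<v+1\}$ satisfy
$$Q(T_v)\ge e^{-tv}\quad\text{for infinitely many integers }v.\tag{$*$}$$
Otherwise $a$ would have an exponential moment of order larger than $\lambda$.

Take such a shell $T$, with $t=\lambda+1$, and set $R_\delta=(1-\delta)P+\delta Q_T$. Then $d_S(P,R_\delta)=\delta\,d_S(P,Q_T)\le C\delta v^{1/\tau}$. By convexity of $z\log z$ and monotone convergence, the right derivative of $D(R_\delta\|Q)$ at $\delta=0$ is
$$\int\log\frac{dP}{dQ}\,dQ_T-D(P\|Q)\le\log\frac{P(T)}{Q(T)}\le C-bv^{2/\tau}+(\lambda+1)v .$$
The first inequality follows from Jensen's inequality, and the derivative may be $-\infty$. For large $v$, this bound is less than $-C\mu v^{1/\tau}$. A small $\delta$ then gives $\Psi(\mu)<D(P\|Q)$. ∎

## B Proof of Lemma 3

### B.1 Pointwise Bounds

The score is Lipschitz, and both $|z||\nabla\Phi(z)|$ and $\nabla^2\Phi$ are bounded. Hence, uniformly in $x$ and $y$,
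$$h(x,y)=s(x)\cdot s(y)\,\Phi(x-y)+O(1).\tag{7}$$
Let $|y|\le|x|$. If $s(x)\cdot s(y)<0$, then $|s(x)|\le|s(x)-s(y)|$. Consequently,
$$s(x)\cdot s(y)<0\ \text{ and }\ \langle x\rangle\ge r_0\quad\Longrightarrow\quad|x-y|\ge b\langle x\rangle.\tag{8}$$
Together with (7), this gives
$$h(x,y)^-\le C\langle x\rangle^{2\tau-1}\langle y\rangle+C\qquad(|y|\le|x|).\tag{9}$$
The same bound holds for $|h(x,y)|$ when $\langle y\rangle\le\langle x\rangle/2$. In particular $h^-\le Ca(x)a(y)$, which proves the bound on $Z$ in part 1. For $\eta=-1/2$, (9) reads $h^-\le C\min(\langle x\rangle,\langle y\rangle)$.

Say that $x$ has *level* $k$ if $2^k\le\langle x\rangle<2^{k+1}$. Let $N_k$ count the observations of level $k$, and put $M_k=2^{\tau k}N_k$ and $\omega=2^{\tau-1}<1$. For $k\le l$ we have $N_kN_l\,2^{(2\tau-1)l+k}=\omega^{l-k}M_kM_l$. Applying Cauchy–Schwarz for each value of $l-k$ gives
$$\sum_{k\le l}(1+l-k)\,\omega^{l-k}M_kM_l\le C\sum_kM_k^2.\tag{10}$$

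### B.2 A Stability Estimate

We claim that if all $n$ points have level less than $l$, then
$$S\ge b\sum_kM_k^2-C4^{\tau l}-Cn^2.\tag{11}$$
Fix a large $K\ge r_0$. Until $K$ is chosen, constants without a subscript do not depend on it. Put $r=\max(\langle x\rangle,\langle y\rangle)$. Split $\Phi(x-y)=\Phi_1+\Phi_2$ according to whether $t\le K^2/r^2$ or $t>K^2/r^2$ in (5).

*The first part.* The indicator of $t\le K^2/r^2$ is the product of the indicators of $t\le K^2/\langle x\rangle^2$ and $t\le K^2/\langle y\rangle^2$. Hence $s(x)\cdot s(y)\Phi_1$ is a positive semidefinite kernel. Its diagonal is at most $C_K\langle x\rangle^{2\tau}$. Its off-diagonal sum is therefore at least $-C_K\sum_kN_k4^{\tau k}$.

*Negative terms of the second part.* Suppose $s(x)\cdot s(y)<0$ and $r\ge r_0$. By (8),
$$\Phi_2\le C\int_{K^2/r^2}^\infty t^{-\tau}e^{-btr^2}dt\le Ce^{-bK^2}r^{2\tau-2}.$$
Terms with $r<r_0$ are bounded. By (10), the negative terms of $s(x_i)\cdot s(x_j)\Phi_2$ total at least $-Ce^{-bK^2}\sum_kM_k^2-Cn^2$.

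*Positive terms of the second part.* For $2^k\ge K$, divide level $k$ into at most $CK^d$ cells of diameter at most $2^k/K$. If $K$ is large, two points in one cell satisfy $s(x)\cdot s(y)\ge b4^k$. Restricting the integral to $K^24^{-k}\le t\le2K^24^{-k}$ shows that they also satisfy $\Phi_2\ge b4^{(\tau-1)k}$. At least $N_k^2/(CK^d)-N_k$ ordered pairs share a cell. The positive terms therefore total at least
$$bK^{-d}\sum_{2^k\ge K}M_k^2-C\sum_kN_k4^{\tau k}.$$
The omitted levels satisfy $\sum_{2^k<K}M_k^2\le K^2n^2$.

Choose $K$ so that $Ce^{-bK^2}$ is less than half of $bK^{-d}$. Adding the three estimates and using (7) gives
$$S\ge\sum_{k<l}(bN_k^2-CN_k)4^{\tau k}-Cn^2 .$$
Since $bN^2-CN\ge bN^2/2-C'$, this proves (11).

### B.3 The Most Distant Points

Let $W\ge\max(Z,n^2)$. Let $k_*$ be the least integer with $4^{\tau k_*}\ge K_1W$, where $K_1\ge2$ is a constant chosen below. Reassign all points of higher level to level $k_*$, and update $N_{k_*}$ and $M_{k_*}$. We claim that
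$$S\ge b\sum_{k\le k_*}M_k^2-CW.\tag{12}$$
This will complete part 1. If $\eta\ne-1/2$, level $k_*$ is empty, and (12) follows from (11).

Let $\eta=-1/2$. Write $r_*=2^{k_*}$ and $N=N_{k_*}$, and call these $N$ points *outer*. By (11), pairs of other points contribute at least $b\sum_{k<k_*}M_k^2-Cr_*$.

A pair consisting of an outer point and a point of level $k<k_*$ has $h^-\le C\min(2^k,W)$. Such pairs contribute at least
$$-CN\sum_{k<k_*}M_k\,2^{-k/2}\min(2^k,W)\ \ge\ -\frac b2\sum_{k<k_*}M_k^2-CN^2W.$$
Here we used Young's inequality and $\sum_k2^{-k}\min(2^k,W)^2\le4W$.

Divide the outer points into at most $C$ classes, so that the scores in each class make angles of at most $\pi/3$. Since $\Phi(x-y)\ge b/\max(\langle x\rangle,\langle y\rangle)$, two points in one class satisfy
$$h(x,y)\ge b\min(\langle x\rangle,\langle y\rangle)-C\ge br_*/2$$
when $K_1$ is large. Every other outer pair has $h\ge-W$. The outer pairs therefore contribute at least $br_*(N^2/C-N)-N^2W$.

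None of these constants depends on $K_1$. Since $r_*\ge K_1W$, a large $K_1$ lets the positive multiple of $N^2r_*$ absorb both $N^2W$ terms. It also absorbs the term linear in $N$, at a cost of $Cr_*$. As $N^2r_*=M_{k_*}^2$ and $r_*\le2K_1W$, we obtain (12).

### B.4 Separating the Scales

Take $W=Ln^2$ and suppose $S\le n^2$. Then (12) gives $\sum_kM_k^2\le C_Ln^2$. It follows that
$$\#\{i:\ x_i\text{ has level at least }k\}\le C_Ln\,2^{-\tau k}.\tag{13}$$
For an integer $j$, put $X_j=\sum_{k<j\le l}\omega^{l-k}M_kM_l$. By (10), $\sum_jX_j\le C_Ln^2$. For large $n$ we have $k_*\ge4J$. We can therefore choose
$$k_1\in[J,2J),\qquad k_2\in(k_*-2J,\ k_*-J],\qquad\text{with }X_{k_1},X_{k_2}\le C_Ln^2/J.$$

Let $I$ consist of the indices of level below $k_1$, let $F$ consist of those of level at least $k_2$, and let $G$ contain the rest. The bounds on $|I|$, on $|F|$ and on $a(x_i)$ for $i\in F$ follow from (13) and $2^{\tau k_*}\ge n$. Applying (11) to $G$ gives
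$$S(G)\ge-C4^{\tau k_2}-C|G|^2\ge-C_L4^{-\tau J}n^2.$$

Every pair joining two of the three groups straddles $k_1$ or $k_2$. By (9), these pairs contribute at least
$$-C(X_{k_1}+X_{k_2})-Cn(n-|I|)\ge-C_Ln^2/J.$$
The reassignment of levels does not affect this bound. It occurs only when $\eta=-1/2$, and then (9) does not involve the larger radius. Adding the contributions proves (2), with $k=k_1$ and a larger $C_L$. ∎

## C Proof of Theorem 2

Put $\kappa=4^\eta/2$, so that $\kappa^{-1/2}=2^{1/2-\eta}$. Let $e(x)=x/|x|$, with $e(0)$ an arbitrary unit vector.

**Lemma 5.** *Assume (4), and let $0<\epsilon<1/2$.*

1. *There is $C_\epsilon$ such that, for all $x,y$,*
$$-h(x,y)\le\kappa\,a(x)a(y)\big(1-e(x)\cdot e(y)\big)+\epsilon\big(a(x)+a(y)\big)^2+C_\epsilon.$$
2. *If $Q$ is symmetric, there is $\delta>0$ such that, for all large $v$,*
$$Q^2\big(2h(x,y)\le-4\kappa(1-\epsilon)v^2,\ \ a(x),a(y)\le2v\big)\ge\delta\,Q\big(v\le a<(1+\delta)v\big)^2.$$

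*Proof.* Put $\zeta=-e(x)\cdot e(y)$. By (4), there is $T$ such that $s(x)\cdot s(y)\ge-|x||y|(\zeta+\epsilon)$ whenever $|x|,|y|\ge T$. If either point has norm below $T$, part 1 follows from $h^-\le Ca(x)a(y)$ and Young's inequality. If both norms are at least $T$ and $\zeta\le-\epsilon$, it follows from (7).

In the remaining case, $|x-y|^2\ge|x||y|(2+2\zeta)$ and $2+2\zeta\ge1$. Therefore
$$-h(x,y)\le(|x||y|)^\tau\big(\zeta(2+2\zeta)^\eta+\epsilon\big)+C.$$
Let $z=(1+\zeta)/2\in(0,1]$. Since $\zeta\le z^2$ and $\eta>-1$,
$$\zeta(2+2\zeta)^\eta\le4^\eta z^{2+\eta}\le4^\eta z=\kappa(1+\zeta).$$
This proves part 1.

For part 2, fix a small $\delta'$. Divide the shell $\{v\le a<(1+\delta')v\}$ into $N$ sectors of angular diameter at most $\delta'$, where $N$ depends only on $\delta'$ and $d$. Take $x$ in the most probable sector and $y$ in its reflection, which has the same probability. For large $v$, both norms are $(1+O(\delta'))v^{1/\tau}$, and $e(x)\cdot e(y)=-1+O(\delta')$. By (4) and (7), $2h(x,y)=-4\kappa(1+O(\delta'))v^2$. Take $\delta=\min(\delta',N^{-2})$. ∎

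*Proof of Theorem 2.* For nonnegative weights $w_i$ and unit vectors $e_i$,
$$\sum_{i\ne j}w_iw_j(1-e_i\cdot e_j)=\Big(\sum_iw_i\Big)^2-\Big|\sum_iw_ie_i\Big|^2\le\Big(\sum_iw_i\Big)^2.\tag{14}$$
Lemma 5(1) therefore gives
$$-S(x^m)\le(\kappa+\epsilon m^2)\Big(\sum_ia(x_i)\Big)^2+m^2C_\epsilon.$$
Suppose $\lambda>0$. Apply Markov's inequality to $\exp(t\sum_ia(x_i))$ with $t<\lambda$, and then let $\epsilon\downarrow0$ and $t\uparrow\lambda$. This gives $\Lambda_m\ge\lambda/\sqrt\kappa$ for each $m$. By Theorem 1, $\mathcal E(Q)\ge\Psi(\lambda/\sqrt\kappa)$. The same inequality is trivial when $\lambda=0$.

If $\lambda=\infty$, Lemma 1 gives equality. Otherwise, combine $(*)$ with Lemma 5(2), taking $u=2v\sqrt{\kappa(1-\epsilon)}$. This verifies the hypothesis of Lemma 4 with $m=2$, a finite $L$, and any $\mu>\lambda/\sqrt\kappa$. Lemma 2 completes the proof. ∎

## D Proof of Theorem 3

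Here $\eta=-1/2$, so $a(x)=\langle x\rangle^{1/2}$ and $\kappa=1/4$.

**Lemma 6.** *Suppose that $\mathbf E_Q\,a<\infty$ and $\mathbf E|h(X,Y)|<\infty$. Then $\Delta>0$. For each $\epsilon\in(0,\Delta^2)$ there are $m_0$ and $\delta,b>0$ such that, as $n\to\infty$,*
$$\beta_n\ge(1-o(1))\binom n2Q^2\big(2h\le-(\Delta^2+\epsilon)n^2\big),\tag{15}$$
$$\beta_n\le e^{-bn}+\sum_{m=2}^{m_0}\binom nmQ^m\Big(S(x^m)\le-(\Delta^2-\epsilon)n^2,\ \min_ia(x_i)\ge\delta n\Big).\tag{16}$$

*Proof.* Along growing balls $B$, we have $d_S^2(P,Q_B)\to\Delta^2$ and $D(Q_B\|Q)\to0$. Thus (6) gives $\Delta>0$.

For (15), suppose that a given pair satisfies $2h\le-(\Delta^2+\epsilon)n^2$. By (9), both of its points have $\langle x\rangle\ge bn^2$. Fix a small $\delta'<b/2$. With probability tending to one, the other $n-2$ observations satisfy
$$S\le(\Delta^2+\epsilon/3)n^2,\qquad\sum_l\langle x_l\rangle\le\delta'n^2.$$
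The second bound holds because $\sum_la(x_l)^2\le\max_la(x_l)\sum_la(x_l)=o(n^2)$ in probability.

By the bound on $|h|$ following (9), the terms joining the pair to the other observations total at most $C\delta'n^2\le\epsilon n^2/3$. The test therefore accepts. These events are disjoint for different pairs, since the pair consists of the only two points with $\langle x\rangle>\delta'n^2$. This proves (15).

For (16), take $L=\max(1,\Delta^2)$. By (9), the event $Z>Ln^2$ is covered by the term $m=2$ when $\delta$ is small. Otherwise apply Lemma 3. Choose $J$ so large that $C_L/J\le\epsilon/4$ and
$$\iint_{B\times B}h\,dQ\,dQ\ge\Delta^2-\epsilon/4\qquad\text{for }B=\{\langle x\rangle<2^k\},\ k\ge J.$$
Outside an exponentially unlikely event, $S(I)\ge(\Delta^2-\epsilon/2)n^2$ for every $k\in[J,2J)$. An accepted sample has $S\le\epsilon n^2/4$ for large $n$. By (2), it then has $S(F)\le-(\Delta^2-\epsilon)n^2$. A union bound over $F$ proves (16). ∎

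*Proof of part 1.* All moments of $Q$ are finite, so Lemma 6 applies. Put $\rho=2\theta<1$. The tail assumption gives
$$Q(v\le a<(1+\delta)v)=e^{-(\ell+o(1))v^\rho}$$
for every fixed $\delta>0$. By Lemma 5(2), $Q^2(2h\le-u^2)\ge e^{-(2\ell+o(1))u^\rho}$.

For the matching upper bound, fix $m$, and put $w_i=a(x_i)^\rho$ and $V=\sum_{i\le m}w_i$. For $i\ne j$ we have $w_iw_j\le(V/2)^2$. Hence $a(x_i)a(x_j)\le w_iw_j(V/2)^{2/\rho-2}$. Also $\sum_ia(x_i)\le V^{1/\rho}$. Lemma 5(1) and (14) now give
$$-S(x^m)\le(V/2)^{2/\rho}+\epsilon m^2V^{2/\rho}+m^2C_\epsilon$$
for every small $\epsilon$. Thus $S(x^m)\le-u^2$ forces $V\ge(2-o(1))u^\rho$. Since $\mathbf E\,e^{tV}<\infty$ for $t<\ell$, this has probability at most $e^{-(2\ell-o(1))u^\rho}$. Insert the two bounds into (15) and (16), and let $\epsilon\downarrow0$. ∎

*Proof of parts 2 and 3.* We first establish two tail estimates. For $x\ne y$, we have $h(tx,ty)/t\to x\cdot y/|x-y|$ as $t\to\infty$. By (9), for large $t$ the event $h(tx,ty)\le-t$ keeps $x$ and $y$ away from the origin. The set $\{x\cdot y=-|x-y|\}$ has measure zero. Rescaling and dominated convergence therefore give, for every $\nu>0$,
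$$Q^2(h\le-t)\sim At^{-2\nu},\qquad 0<A<\infty.\tag{17}$$

Next, (7) gives $|h(x,y)|\le C\langle x\rangle\langle y\rangle/\langle x-y\rangle$. If one of $\langle x\rangle,\langle y\rangle$ is at least twice the other, then $|h|>t$ requires both to exceed $bt$. This has probability $O(t^{-2\nu})$.

Otherwise both lie in $[r,4r)$ for some dyadic $r$. Then $|h|>t$ requires $\langle x-y\rangle\le Cr^2/t$. This forces $r\ge b\sqrt t$, and it has probability $O(r^{-2\nu}\min(1,r/t))$. Summing over $r$ gives
$$Q^2(|h|>t)=\begin{cases}O(t^{-\nu-1/2}),&\nu>1/2,\\ O(t^{-2\nu}),&\nu<1/2.\end{cases}\tag{18}$$

Let $\nu>1/2$. Then $\mathbf E_Q\,a<\infty$, and $h$ is integrable by (18), so Lemma 6 applies. Each term with $m\ge3$ in (16) is $O(n^{m(1-2\nu)})=o(n^{2-4\nu})$. Applying (17) to the remaining terms and letting $\epsilon\downarrow0$ gives
$$\beta_n\sim\frac{n^2}2\,A\Big(\frac{\Delta^2n^2}2\Big)^{-2\nu}.$$
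This proves part 2.

Finally, let $\nu<1/2$ and put $r_n=n^{1/\nu}\ge n^2$. A sum of $N$ nonnegative variables with a common tail bound $Ct^{-\rho}$, $\rho<1$, is $O(N^{1/\rho})$ in probability, whatever their dependence. To see this, truncate at a large multiple of $N^{1/\rho}$, and use a union bound and Markov's inequality.

By (18) and the tail of $Q$, there is thus a constant $M$ such that $n-2$ observations satisfy
$$\sum_{i\ne j}|h(x_i,x_j)|\le Mr_n,\qquad\sum_i\langle x_i\rangle\le Mr_n$$
with probability at least $1/2$. Suppose also that the remaining pair has $h\le-Lr_n$, where $L$ is a sufficiently large constant. By (9), both of its points have $\langle x\rangle>2Mr_n$, and
$$S\le(-2L+CM)r_n\le-n^2.$$
The test accepts, and these events are disjoint for different pairs. By (17), $\liminf_n\beta_n\ge AL^{-2\nu}/4>0$. ∎
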